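# The Optimal Moment Bound for Multi-hinge Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tarigan and van de Geer (2008) bound the expected excess risk of the empirical multi-hinge loss minimizer by a multiple of the approximation error plus a remainder of order $n^{-\kappa/(2\kappa-1+\rho)}$. Here $\kappa\ge1$ is a margin parameter and $\rho\in(0,1)$ a complexity parameter. We show that under their empirical entropy condition this exponent is never optimal, and we determine the optimal one for all $\kappa\ge1$ and $\rho>0$. For $\rho<1$ the same minimizer attains the exponent $\kappa/(2\kappa-1+(2\rho-1)_+)$, and no estimator with values in the model class does better. For $\rho>1/2$ a rounded estimator, which leaves the model class, gains a further power of $n$. Its remainder is $o(n^{-1/2})$ for every $\rho$ and is optimal among all estimators. Neither estimator uses $\kappa$ or $\rho$. The upper and lower bounds agree up to constants, except for logarithmic gaps at $\rho=1/2$ and $\rho=1$.

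**Keywords:** multi-hinge classification, moment bound, empirical entropy, minimax rate, improper estimation

## 1. Introduction

We observe independent copies $(X_1,Y_1),\ldots,(X_n,Y_n)$ of a pair $(X,Y)$ with feature $X\in\mathbb R^d$ and category $Y\in\{1,\ldots,m\}$, $m\ge2$. Let $P$ and $Q$ be the laws of $(X,Y)$ and $X$, let $P_n$ and $Q_n$ be their empirical versions, and put $p_j(x)=P(Y=j\mid X=x)$. A classifier is a function $f:\mathbb R^d\to\mathbb R^m$ with $\sum_jf_j=0$, and it predicts $\arg\max_jf_j$. With $b=1/(m-1)$, the multi-hinge loss of Lee, Lin, and Wahba (2004) is

$$l_f(x,y):=\sum_{j\ne y}(f_j(x)+b)_+ .$$

For $m=2$ this is the loss of the support vector machine. The risk $R(f):=Pl_f$ is minimized by the Bayes classifier $f^*$, which equals $1$ in a coordinate maximizing $p_j(x)$ and $-b$ in the others. We write $\mathcal E(f):=R(f)-R(f^*)$. The excess prediction error of $f$ is at most $(m-1)\mathcal E(f)$, by (21) in the Appendix. For $y\in\mathbb R^m$ let $|y|=\sum_j|y_j|$ and $|y|_\infty=\max_j|y_j|$, and let $\|f\|_1=\int|f|\,dQ$.

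Given a class $\mathcal F_o$ of real functions, the model class and the empirical minimizer are

$$\mathcal F:=\Big\{f:\ \sum_jf_j=0,\ f_j\in\mathcal F_o\Big\},\qquad \hat f_n:=\arg\min_{f\in\mathcal F}P_nl_f. \tag{1}$$

To avoid questions of measurability we take $\mathcal F_o$ countable, allow an error $1/n$ in minimizations over infinite sets, and break ties by a fixed enumeration.

Tarigan and van de Geer (2008, Theorem 2) assume a margin condition with parameter $\kappa$. They also assume that $\mathcal F_o$ has either entropy with bracketing or empirical entropy of order $\varepsilon^{-2\rho}$, with $0<\rho<1$. They prove that

$$\mathbb E\,\mathcal E(\hat f_n)\le\frac{1+\delta}{1-\delta}\Big\{\inf_{f\in\mathcal F}\mathcal E(f)+C_0\,n^{-\frac{\kappa}{2\kappa-1+\rho}}\Big\}. \tag{2}$$

The exponent goes back to Mammen and Tsybakov (1999) and Tsybakov (2004), whose lower bounds show that it is optimal under bracketing. It results from localizing the empirical process by its variance, the method also used by Bartlett, Jordan, and McAuliffe (2006), Koltchinskii (2006), Steinwart and Scovel (2007), and Alquier, Cottet, and Lecué (2019). To our knowledge it has remained the best general exponent under empirical entropy.

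More is known for special classes in the binary case. Lecué (2007a) finds the optimal hinge rates for finite classes. Massart and Nédélec (2006) treat Vapnik–Chervonenkis classes, and Hanneke, Wang, and Xu (2026) remove the logarithm from their bound under a pointwise noise condition. Han (2021) treats large classes of sets under bracketing. In other classification problems, Lecué (2007b) and Bousquet and Zhivotovskiy (2021) show that it can pay to leave the model class.

In this paper we find the best possible remainder in (2) under empirical entropy. We use two features of the multi-hinge loss. First, the margin condition controls an $L_1$ distance, which carries more information than the variance bound derived from it. Second, $f^*$ takes its values at the vertices of the simplex

$$\mathcal S:=\Big\{y\in\mathbb R^m:\ \sum_jy_j=0,\ y_j\ge-b\Big\},$$

so small coordinates can be rounded away. Fix $\delta\in(0,1]$, put $\eta=\delta/(12m)$, and map zero-sum vectors into $\mathcal S$ by

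$$(Ty)_j:=mb\,\frac{(y_j+b-3\eta)_+}{\sum_i(y_i+b-3\eta)_+}-b .$$

Subtracting a covering radius before taking positive parts is a known device; see, for example, the shifted covers of Li et al. (2026). Here it turns an additive approximation error into a multiplicative one.

**Lemma 1.** *Let $f,g$ be classifiers and $q=Q(|f-g|_\infty>3\eta)$. Then*

$$\mathcal E(Tg)\le(1+\delta/2)\,\mathcal E(f)+2q,\qquad \|Tg-f^*\|_1\le3\|f-f^*\|_1+4q .$$

We measure how far $f$ stays from the vertices by

$$D_f:=\sum_j\varphi(f_j),\qquad \varphi(t):=\min\{|t-1|,\,|t+b|,\,1/2\}.$$

The function $D_f$ does not involve $P$, and $D_f\le|f-f^*|$.

**Definition of the rounded estimator.** *Split the sample into two halves of size $n'=\lfloor n/2\rfloor$, with empirical measures $P',Q'$ and $P'',Q''$.*

1. *For $k=0,\ldots,mn'$, let $f^{(k)}$ minimize $P'l_f$ over $\{f\in\mathcal F:Q'D_f\le k/n'\}$, whenever this set is nonempty. Let $\mathcal N$ be a smallest subset of $\mathcal F$ such that every $f\in\mathcal F$ has some $g\in\mathcal N$ with $|f-g|_\infty\le\eta$ at all features of the first half. Let $\mathcal G$ consist of all $Tf^{(k)}$ and all $Tg$ with $g\in\mathcal N$.*

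2. *Let $\bar f$ minimize $P''l_f$ among the $f^{(k)}$, and put $g_0=T\bar f$.*

3. *Put $\Lambda=\log(4n'|\mathcal G|^2)/n'$ and*
$$\mathrm{pen}(g,g'):=2\sqrt{\Lambda\,P''(l_g-l_{g'})^2}+7\Lambda .$$
*Given $g_i$, minimize $P''(l_g-l_{g_i})+\mathrm{pen}(g,g_i)$ over $g\in\mathcal G$. If the minimum is negative, call the minimizer $g_{i+1}$ and repeat. Otherwise stop and put $\tilde f_n:=g_i$.*

Under our assumptions $\mathcal G$ is finite. Each move lowers the empirical risk, so the procedure stops. It depends only on $\mathcal F$, $\delta$ and the data. The empirical variance penalty in Step 3 follows ideas of Catoni (2007) and Maurer and Pontil (2009).

Section 2 states the upper and lower bounds, and Sections 3 and 4 prove them. The Appendix contains the proofs of four supporting lemmas and the standard inequalities (F1)–(F5) that we use.

## 2. Optimal Moment Bounds for Multi-hinge Classifiers

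Let $H(\varepsilon,\mathcal H,L_2(S))$ be the logarithm of the least number of closed $L_2(S)$-balls of radius $\varepsilon$, centred in $\mathcal H$, that cover $\mathcal H$. The two conditions below, and their names, are those of Tarigan and van de Geer (2008), except that we do not require $\rho<1$.

**Condition A** (Margin). *For some $\sigma>0$ and $\kappa\ge1$, every $f\in\mathcal F$ satisfies*

$$\|f-f^*\|_1\le\sigma\,\mathcal E(f)^{1/\kappa}.$$

**Condition B2** (Empirical entropy). *For some $A>0$ and $\rho>0$, almost surely,*

$$H(\varepsilon,\mathcal F_o,L_2(Q_n))\le A\varepsilon^{-2\rho}\quad\text{for all }\varepsilon>0\text{ and }n\ge1 .$$

Put $\rho_\kappa=\min\{1,\ \kappa-1/(2\kappa)\}$ and define

$$r_n:=\begin{cases}(\log n/n)^{\frac{\kappa}{2\kappa-1}}, & \rho\le1/2,\\[2pt] n^{-\frac{\kappa}{2\kappa-2+2\rho}}, & 1/2<\rho\le1,\\[2pt] n^{-\frac1{2\rho}}, & \rho>1,\end{cases}
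\qquad
\psi_n:=\begin{cases}(\log n/n)^{\frac{\kappa}{2\kappa-1}}, & \rho\le1/2,\\[2pt] \big(n^{-1-\frac1{2\kappa}}\log n\big)^{\frac{\kappa^2}{2\kappa^2-1+\rho}}, & 1/2<\rho\le\rho_\kappa,\\[2pt] \big(n^{-1-\frac1{2\kappa\rho}}\log n\big)^{1/2}, & \rho>\rho_\kappa .\end{cases}$$

**Theorem 2.** *Suppose that Conditions A and B2 hold, and that $|f_j-f_j^*|\le M$ for all $j$ and all $f\in\mathcal F$. Let $\delta\in(0,1]$ and $\rho\notin\{1/2,1\}$. Then for all $n\ge2$,*

$$\mathbb E\,\mathcal E(\hat f_n)\le(1+\delta)\inf_{f\in\mathcal F}\mathcal E(f)+C_0\,r_n, \tag{3}$$

$$\mathbb E\,\mathcal E(\tilde f_n)\le(1+\delta)\inf_{f\in\mathcal F}\mathcal E(f)+C_0\,\psi_n, \tag{4}$$

*where $C_0$ depends only on $m,M,\kappa,\sigma,A,\rho$ and $\delta$. For $\rho\in\{1/2,1\}$ the same holds with the remainders multiplied by $\log^2n$.*

Neither remainder can be reduced, even if $1+\delta$ is replaced by a large constant.

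**Theorem 3.** *Let $m\ge2$, $\kappa\ge1$, $\rho>0$ and $K\ge1$. There are $A=A(\rho)$ and $c=c(\kappa,\rho,K)>0$ such that the following holds for all large $n$. There are a class $\mathcal F$ of the form (1) and a finite family $\mathcal P$ of distributions, satisfying the assumptions of Theorem 2 with $M=2$ and $\sigma=24$, such that every estimator $\check f_n$ has*

$$\max_{P\in\mathcal P}\Big\{\mathbb E\,\mathcal E(\check f_n)-K\inf_{f\in\mathcal F}\mathcal E(f)\Big\}\ge c\,\psi_n .$$

*For estimators with values in $\mathcal F$, the same statement holds with $r_n$ in place of $\psi_n$.*

For every $\kappa\ge1$ and $0<\rho<1$, the bound (3) improves (2) by a power of $n$, for the same estimator and under the same assumptions. For $\rho>1/2$, the bound (4) gains another power of $n$. The table gives some exponents of $1/n$.

| $(\kappa,\rho)$ | bound (2) | $r_n$ | $\psi_n$ |
|---|---|---|---|
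| $(1,\,1/4)$ | $4/5$ | $1$ | $1$ |
| $(1,\,3/4)$ | $4/7$ | $2/3$ | $5/6$ |
| $(2,\,3/4)$ | $8/15$ | $4/7$ | $20/31$ |
| $(1,\,2)$ | not covered | $1/4$ | $5/8$ |

The rate $\psi_n$ depends on $\rho$ because Condition A concerns only the members of $\mathcal F$, and may fail for their roundings. A condition on the probabilities $p_j$ removes this dependence. Let $\tau(x)$ be the difference between the largest and the second largest of the $p_j(x)$.

**Condition AA′.** *For some $C_\tau>0$ and $\kappa\ge1$, we have $Q(\tau\le z)\le(C_\tau z)^{1/(\kappa-1)}$ for all $z>0$. For $\kappa=1$ this means that $\tau\ge1/C_\tau$ almost surely.*

This is weaker than Condition AA of Tarigan and van de Geer (2008), which imposes the same bound on $\min\{\tau,1-\max_jp_j\}$. The next lemma is the usual consequence of such a condition.

**Lemma 4.** *Under Condition AA′, every $\mathcal S$-valued classifier $g$ satisfies $\mathcal E(g)\ge(2/C_\tau)(\|g-f^*\|_1/8)^\kappa$.*

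**Corollary 5.** *Replace Condition A by Condition AA′ in Theorem 2. Then for every $\rho>0$,*

$$\mathbb E\,\mathcal E(\tilde f_n)\le(1+\delta)\inf_{f\in\mathcal F}\mathcal E(f)+C_0\,(\log n/n)^{\frac{\kappa}{2\kappa-1}},$$

*where $C_0$ now depends on $C_\tau$ instead of $\sigma$.*

**Remark.** We do not improve the bracketing half of (2), whose exponent is already optimal. The classes of sets behind that lower bound do not satisfy Condition B2. We also make no claim of computational efficiency for $\tilde f_n$, and our constant in (4) grows quickly as $\delta\to0$.

## 3. Proof of Theorem 2

We write $C$ for constants that depend only on the parameters listed in the theorem, and $L=\log n$. We may assume $M\ge1$. All excess risks involved are at most $mM$. We may therefore take $n$ large and ignore events of probability $C/n$. When treating $\tilde f_n$ we write $n$ for the size of each half, which changes the rates by bounded factors.

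Define $\alpha$ and $w_n$ as follows, with the convention $0^0=1$.

| | $\rho<1/2$ | $\rho=1/2$ | $1/2<\rho<1$ | $\rho=1$ | $\rho>1$ |
|---|---|---|---|---|---|
| $\alpha$ | $1/2$ | $1/2$ | $1-\rho$ | $0$ | $0$ |
| $w_n$ | $\sqrt{L/n}$ | $L\sqrt{L/n}$ | $n^{-1/2}$ | $Ln^{-1/2}$ | $n^{-1/(2\rho)}$ |

Put $t_n=w_n^{1/(1-\alpha)}$ and $e_n=(L/n)^{\kappa/(2\kappa-1)}$. Both lie in $[L/n,1]$. Fix $f^o\in\mathcal F$ with $a:=\mathcal E(f^o)\le\inf_{\mathcal F}\mathcal E+1/n$.

We use Young's inequality in the form

$$vx^\theta\le\epsilon x+C_\epsilon v^{1/(1-\theta)}\qquad(v,x\ge0,\ \epsilon>0,\ 0\le\theta\le1/2). \tag{5}$$

Together with Condition A, it gives

$$\sqrt{\|f-f^*\|_1L/n}\le\epsilon\,\mathcal E(f)+C_\epsilon e_n,\qquad f\in\mathcal F. \tag{6}$$

Lemma 6 below shows that, with probability at least $1-1/n$, all $f\in\mathcal F$ satisfy

$$|(P_n-P)(l_f-l_{f^*})|\le C\Big\{\sqrt{\|f-f^*\|_1L/n}+w_n(QD_f)^\alpha+t_n\Big\}, \tag{7}$$

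$$|(Q_n-Q)D_f|\le\tfrac12QD_f+Ct_n. \tag{8}$$

*The empirical minimizer.* We have $QD_f\le\sigma\mathcal E(f)^{1/\kappa}$ and $t_n\le w_n^{\kappa/(\kappa-\alpha)}$. By (5) and (6), the right side of (7) is at most $\epsilon\mathcal E(f)+C_\epsilon(e_n+w_n^{\kappa/(\kappa-\alpha)})$. Apply this to $\hat f_n$ and to $f^o$. Since $P_nl_{\hat f_n}\le P_nl_{f^o}+1/n$, we get

$$(1-\epsilon)\,\mathcal E(\hat f_n)\le(1+\epsilon)a+C_\epsilon\big(e_n+w_n^{\kappa/(\kappa-\alpha)}\big).$$

Now $e_n\le Cr_n$. Moreover $w_n^{\kappa/(\kappa-\alpha)}$ equals $r_n$ if $\rho\notin\{1/2,1\}$, and is at most $L^2r_n$ otherwise. Taking $\epsilon$ small proves (3).

*Steps 1 and 2 of the rounded estimator.* Use (7) and (8) on the first half of the sample. Let $k=\lceil nQ'D_{f^o}\rceil$, so that $f^o$ is feasible in the definition of $f^{(k)}$. By (8),

$$QD_{f^{(k)}}\le2Q'D_{f^o}+Ct_n\le3QD_{f^o}+Ct_n\le C(a^{1/\kappa}+t_n).$$

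Apply (7) to $f^{(k)}$ and $f^o$, and use (6) and $w_nt_n^\alpha=t_n$. This gives

$$\mathcal E(f^{(k)})\le CU,\qquad U:=a+w_na^{\alpha/\kappa}+t_n+e_n .$$

Next condition on the first half. We have $|l_f-l_{f^*}|\le|f-f^*|\le mM$. By Bernstein's inequality (F4), a union bound and (6), with probability at least $1-1/n$ each of the at most $mn+1$ candidates $f$ in Step 2 satisfies

$$|(P''-P)(l_f-l_{f^*})|\le\tfrac12\mathcal E(f)+Ce_n .$$

Hence $\mathcal E(\bar f)\le3\mathcal E(f^{(k)})+Ce_n\le CU$. Condition A and Lemma 1, with $f=g=\bar f$, now give

$$\|g_0-f^*\|_1\le CU^{1/\kappa}. \tag{9}$$

By Lemma 10 below, $|\mathcal G|\le n^C$, so $\Lambda\le CL/n$. By the same lemma and Lemma 1, with probability at least $1-1/n$ there is a $g^o\in\mathcal G$ with

$$\mathcal E(g^o)\le(1+\delta/2)a+CL/n,\qquad\|g^o-f^*\|_1\le3\|f^o-f^*\|_1+CL/n. \tag{10}$$

*Step 3 of the rounded estimator.* Still conditioning on the first half, let $W=l_g-l_{g'}$ with $g,g'\in\mathcal G$. Then $|W|\le2$. Apply (F4) to $W$ and to $W^2$. With probability at least $1-1/n$, all pairs satisfy

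$$|(P''-P)W|\le\sqrt{2\Lambda PW^2}+\tfrac43\Lambda,$$

$$|(P''-P)W^2|\le\sqrt{8\Lambda PW^2}+\tfrac43\Lambda\le\tfrac12PW^2+6\Lambda .$$

The second line gives $PW^2\le2P''W^2+12\Lambda$ and $P''W^2\le\frac32PW^2+6\Lambda$. Also $PW^2\le2\|g-g'\|_1$. Therefore

$$|(P''-P)W|\le\mathrm{pen}(g,g')\le C\sqrt{\|g-g'\|_1L/n}+CL/n. \tag{11}$$

Let $\mu_i$ be the minimum computed at $g_i$. If the procedure moves, (11) gives $R(g_{i+1})-R(g_i)\le\mu_i<0$, so the risk decreases along the path. If it stops, then $R(\tilde f_n)-R(g_i)=0\le\mu_i$. In both cases, for every $g\in\mathcal G$,

$$R(\tilde f_n)-R(g_i)\le\mu_i\le R(g)-R(g_i)+2\,\mathrm{pen}(g,g_i).$$

Taking $g=g^o$, we obtain for every $g_i$ on the path

$$\mathcal E(\tilde f_n)\le\mathcal E(g^o)+C\sqrt{\|g^o-g_i\|_1L/n}+CL/n. \tag{12}$$

Take $i=0$. By (9), (10) and Condition A, $\|g^o-g_0\|_1\le CU^{1/\kappa}$. Split $U$ into its four terms. Apply (5) to the first two, with $\theta=1/(2\kappa)$ and $\theta=\alpha/(2\kappa^2)$ respectively. Since $(e_n^{1/\kappa}L/n)^{1/2}=e_n$, the result is

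$$\mathcal E(\tilde f_n)\le(1+\delta)a+C\Big\{e_n+\big(w_n^{1/\kappa}L/n\big)^{\frac{\kappa^2}{2\kappa^2-\alpha}}+\big(t_n^{1/\kappa}L/n\big)^{1/2}\Big\}. \tag{13}$$

It remains to compare the three terms in braces.

- For $\rho<1/2$, the second equals $e_n$ and the third is at most $e_n$.
- For $1/2<\rho<1$, the exponents of $1/n$ in the second and third are
$$\frac{\kappa(2\kappa+1)}{2(2\kappa^2-1+\rho)}\quad\text{and}\quad\frac12+\frac1{4\kappa\rho}. \tag{14}$$
The former is smaller than $\kappa/(2\kappa-1)$. The former minus the latter has the sign of $(1-\rho)(2\kappa\rho+1-2\kappa^2)$. So the second term dominates if $\rho\le\rho_\kappa$, where at equality it has the larger power of $L$. Otherwise the third dominates.
- For $\rho>1$, the second and third both equal $\psi_n$ and dominate $e_n$.
- For $\rho\in\{1/2,1\}$, the extra factor $L$ in $w_n$ multiplies each term by at most $L$.

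This proves (4). ■

**Proof of Corollary 5.** Inequalities (10)–(12) did not use Condition A. Take $g_i=\tilde f_n$ in (12). By Lemma 4, inequality (6) holds for $g^o$ and $\tilde f_n$. Hence $(1-\epsilon)\mathcal E(\tilde f_n)\le(1+\epsilon)\mathcal E(g^o)+C_\epsilon e_n$. Now use (10) and take $\epsilon$ small. ■

We turn to the supporting lemmas. For $V\subset\mathbb R^n$ let $\mathrm{Rad}(V)=\mathbb E\sup_{v\in V}|\sum_i\xi_iv_i|$, where the $\xi_i$ are independent uniform signs.

Call $V$ *regular* if, for every probability vector $\mu$ on $\{1,\ldots,n\}$ and every $\varepsilon>0$, each subset of $V$ with mutual $L_2(\mu)$-distances larger than $\varepsilon$ has at most $\exp(4^\rho A\varepsilon^{-2\rho})$ elements. Regularity passes to subsets. It also passes to images under maps $v\mapsto(\phi_i(v_i))_i$ with 1-Lipschitz $\phi_i$.

**Lemma 6.** *Assume Condition B2 and $|f_j-f_j^*|\le M$ on $\mathcal F$. For large $n$, with probability at least $1-1/n$, inequalities (7) and (8) hold for all $f\in\mathcal F$.*

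**Proof.** The function $\omega(t)=\sqrt{tL/n}+w_nt^\alpha$ is concave, and $\omega(t)\le\epsilon t+C_\epsilon t_n$ by (5). Fix $s,t\ge t_n$. All suprema below are over the $f\in\mathcal F$ with $\|f-f^*\|_1\le s$ and $QD_f\le t$. Put

$$\hat s=s\vee\sup Q_n|f-f^*|,\qquad\hat t=t\vee\sup Q_nD_f .$$

For each $j$, the vectors $(\varphi(f_j(X_i)))_i$ form a regular set, by Lemma 7 below. Each has at most $n\hat t/u$ entries above $u$. Symmetrization (F1), Lemma 8 below and Jensen's inequality give

$$\mathbb E\sup|(Q_n-Q)D_f|\le C\omega(\mathbb E\hat t\,).$$

Thus $\mathbb E\hat t\le t+\frac12\mathbb E\hat t+Ct_n$. It follows that $\mathbb E\hat t\le Ct$, and that the last display is at most $C\omega(t)$. The same argument with $|f_j-f_j^*|$ in place of $\varphi(f_j)$ gives $\mathbb E\hat s\le Cs$.

The excess loss is the sum over $j$ of $1\{y\ne j\}\,[(f_j+b)_+-(f_j^*+b)_+]$. Let $v$ be the vector of sample values of the positive part, or of the negative part, of the $j$-th term. These vectors form a regular set, and $0\le v_i\le|f_j-f^*_j|(X_i)$.

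The two possible values of $f_j^*$ are more than $1$ apart. Hence $\varphi(f_j)=|f_j-f^*_j|$ wherever $|f_j-f_j^*|\le1/2$, and so

$$\#\{i:v_i>u\}\le n(2\hat s+\hat t/u)\quad\text{for all }u>0 .$$

Again by (F1), Lemma 8 and Jensen's inequality,

$$\mathbb E\sup|(P_n-P)(l_f-l_{f^*})|\le C\big(\sqrt{sL/n}+w_nt^\alpha\big).$$

The functions $l_f-l_{f^*}$ and $D_f$ are bounded, with variances at most $Cs$ and $Ct$. By (F5), outside an event of probability $2n^{-2}$,

$$\sup|(P_n-P)(l_f-l_{f^*})|\le C\big(\sqrt{sL/n}+w_nt^\alpha\big),\qquad\sup|(Q_n-Q)D_f|\le C\omega(t)\le t/4+Ct_n .$$

Take a union bound over the $O(L^2)$ pairs $s,t\in\{2^it_n:i\ge0\}\cap[0,2mM]$. Each $f$ is covered by a pair with $s\le2\|f-f^*\|_1+t_n$ and $t\le2QD_f+t_n$. This gives (7) and (8). ■

The next lemma says that Condition B2 survives a reweighting of the sample. Its proof is in the Appendix.

**Lemma 7.** *Under Condition B2, almost surely, $\{(h(X_i))_{i\le n}:h\in\mathcal F_o\}$ is regular for every $n$.*

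The gain over localization by the variance comes from the following two lemmas.

**Lemma 8.** *Let $V\subset[0,M]^n$ be regular and let $s,t\ge1/n$. Suppose that $\#\{i:v_i>u\}\le n(s+t/u)$ for all $v\in V$ and $u>0$. Then*

$$\mathrm{Rad}(V)/n\le C\big(\sqrt{sL/n}+w_nt^\alpha\big).$$

**Proof.** For $\rho\ge1$, Dudley's bound (F2) with lower limit $n^{-1/(2\rho)}$ gives $\mathrm{Rad}(V)/n\le Cw_n$.

Let $\rho<1$. Put $\lambda(x)=\sqrt{x\log(e/x)}$ for $0\le x\le1$ and $\lambda(x)=1$ for $x>1$. This function is nondecreasing and concave, hence subadditive. With $u_j=M2^{-j}$, write

$$v=\sum_{j\ge1}\min\{(v-u_j)_+,\,u_j\}.$$

The $j$-th summands form a regular subset of $[0,u_j]^n$, with supports of size at most $n\min\{1,s+t/u_j\}$. By Lemma 9 below,

$$\frac{\mathrm{Rad}(V)}{\sqrt n}\le C\lambda(s)+C\sum_{j\ge1}u_j^{1-\rho}\lambda(t/u_j).$$

For $x\ge1/(Mn)$ we have $\lambda(x)\le C\sqrt{xL}$, which bounds the first term. For the sum there are three cases.

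- If $\rho<1/2$, it is at most $C\sqrt{tL}\sum_ju_j^{1/2-\rho}\le C\sqrt{tL}$.
- If $\rho=1/2$, the terms with $u_j\le t$ add up to at most $C\sqrt t$. There are $O(L)$ others, each at most $C\sqrt{tL}$.
- If $1/2<\rho<1$, the terms with $u_j\le t$ add up to at most $Ct^{1-\rho}$. The others equal $t^{1-\rho}(u_j/t)^{1/2-\rho}\sqrt{\log(eu_j/t)}$, and also add up to at most $Ct^{1-\rho}$. ■

**Lemma 9.** *Let $\rho<1$, $0<\gamma\le M$ and $0<k\le n$. If $V\subset[0,\gamma]^n$ is regular and each $v\in V$ has at most $k$ nonzero entries, then*

$$\mathrm{Rad}(V)\le C\gamma^{1-\rho}\sqrt{k\log(en/k)} .$$

The first half of the proof adapts the random sampling argument of Dudley (1978), in the spirit of packing bounds for systems of small sets (Dutta, Ezra, and Ghosh, 2016). For related covering bounds for real-valued classes, see Rudelson and Vershynin (2006) and Alon et al. (2026).

**Proof.** If all members of a regular set $V'\subset[0,u]^n$, $u\le M$, vanish outside one fixed index set $I$, then (F2) gives

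$$\mathrm{Rad}(V')\le Cu^{1-\rho}\sqrt{|I|}. \tag{15}$$

Fix $\zeta\in(0,1)$ with $\zeta^{1-\rho}+\sqrt{\zeta\log(e/\zeta)}\le1/2$. Put $u=\zeta\gamma$ and $I_v=\{i:v_i>u\}$. Say that $w$ *misses* $v$ if $w$ vanishes at more than $\zeta k$ indices of $I_v$. Let $\mathcal W\subset V$ be a finite set in which, of any two distinct elements, at least one misses the other. We claim that

$$|\mathcal W|\le2(en/k)^{8\nu},\qquad\nu:=C_1\gamma^{-2\rho}, \tag{16}$$

for a large enough constant $C_1$.

The sets $I_v$, $v\in\mathcal W$, are distinct and have size at most $k$. So $|\mathcal W|\le(en/k)^k$, which settles the case $k\le\nu$.

Let $k>\nu$, and let $J$ contain each index independently with probability $\nu/k$. Fix $v$. If some $w\in V$ misses $v$ and satisfies $J\cap I_v\subset I_w$, then

$$\sum_{i\in I_v}\big(\nu/k-1\{i\in J\}\big)(u-w_i)_+\ge\zeta\nu u .$$

By (F1) and (15), the expected supremum over $w\in V$ of the absolute value of the left side is at most $Cu^{1-\rho}\,\mathbb E\sqrt{|J\cap I_v|}\le Cu^{1-\rho}\sqrt\nu$. For large $C_1$, such a $w$ therefore exists with probability at most $1/4$. Each of the events $|J\cap I_v|>8\nu$ and $|J|>8\nu n/k$ has probability at most $1/8$.

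Hence some $J$ avoids all three events for at least half of the $v\in\mathcal W$. For these $v$, the sets $J\cap I_v$ are distinct. They are subsets of size at most $8\nu$ of a set of size at most $8\nu n/k$, and there are at most $(en/k)^{8\nu}$ such subsets. This proves (16).

Now take $\mathcal W$ maximal. Then $V$ is the union over $w\in\mathcal W$ of the sets $V_w=\{v\in V:w\text{ does not miss }v\}$. For $v\in V_w$ write

$$v_i=v_i1\{w_i>0\}+\min\{v_i,u\}1\{w_i=0\}+(v_i-u)_+1\{w_i=0\}.$$

For fixed $w$, each of the three parts ranges over a regular set. The first has a fixed support of size at most $k$. The second has entries at most $\zeta\gamma$ and at most $k$ nonzero entries. The third has entries at most $\gamma$ and at most $\zeta k$ nonzero entries.

For the given $n$, let $\Gamma$ be the supremum of $\mathrm{Rad}(V)/(\gamma^{1-\rho}\sqrt{k\log(en/k)})$ over all admissible $\gamma$, $k$ and $V$. It is finite because $\mathrm{Rad}(V)\le\gamma k$. Bound the first part by (15), and the other two by the definition of $\Gamma$. Handle the union over $w$ by (F3) and (16), noting that all vectors have Euclidean norm at most $\gamma\sqrt k$. Since $\log(en/(\zeta k))\le\log(e/\zeta)\log(en/k)$, we find

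$$\Gamma\le C+\Gamma\big(\zeta^{1-\rho}+\sqrt{\zeta\log(e/\zeta)}\big)\le C+\Gamma/2 .$$

So $\Gamma\le2C$, whatever the value of $n$. ■

The last lemma concerns the net $\mathcal N$, and its ingredients are known. The logarithmic entropy bound in the empirical sup-norm is in Aiyer et al. (2026). The passage from the sample to $Q$ follows Anthony and Bartlett (2000). The Appendix gives a proof under Condition B2, using the compression argument of Moran and Yehudayoff (2016) and Hanneke, Kontorovich, and Sadigurschi (2019).

**Lemma 10.** *Assume Condition B2 and $|f_j-f_j^*|\le M$ on $\mathcal F$, and fix $f^o\in\mathcal F$. Almost surely $|\mathcal N|\le n^C$. With probability at least $1-1/n$, some $g\in\mathcal N$ satisfies $Q(|g-f^o|_\infty>3\eta)\le CL/n$.*

## 4. Proof of Theorem 3

We hide one point, among $N$, at which the Bayes category is switched. Each candidate classifier also carries a small perturbation on a separate block. The perturbation is costly for all wrong candidates, which secures Condition A. There are so many possible perturbations that the data do not reveal the cheap one.

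*The class.* Let $N,N'$ be integers and $\gamma\in[0,1]$. Embed four disjoint finite blocks in $\mathbb R^d$: a point $x_1$, a point $x_2$, the set $\{1,\ldots,N\}$, and the cube $\{0,1\}^{N\times N'}$. For $\theta\le N$ and $v\le N'$ define

$$t_{\theta v}(x_1)=0,\qquad t_{\theta v}(x_2)=1,\qquad t_{\theta v}(i)=1\{i=\theta\},\qquad t_{\theta v}(z)=\gamma z_{\theta v},$$

and $t_{\theta v}=0$ elsewhere. Let $\mathcal T$ be the set of these functions, and put

$$\mathcal F_o=\{mb\,u-b:\ u\in\mathcal T\cup(1-\mathcal T)\cup\{0\}\}.$$

Evaluate the zero-sum constraint at $x_1$ and $x_2$. It shows that a member of $\mathcal F$ has exactly one component from $1-\mathcal T$ and exactly one from $\mathcal T$, and the two must then come from the same $t_{\theta v}$. So $\mathcal F$ consists of the coordinate permutations of

$$f_{\theta v}=\big(mb(1-t_{\theta v})-b,\ mb\,t_{\theta v}-b,\ -b,\ldots,-b\big).$$

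In particular we may take $M=2$.

*The distributions.* Each block has mass $1/4$, and only the categories $1$ and $2$ occur. Put $\Delta=\frac12\sqrt{N\log N/n}$, and let $h\in(0,1/2]$. Under the reference law $P_0$, the feature is uniform on each block. The category is $1$ at $x_1$ and $2$ at $x_2$. On $\{1,\ldots,N\}$ we have $p_1-p_2=\Delta$, and on the cube $p_1-p_2=h$.

The law $P_{\theta v}$ has $p_1-p_2=-\Delta$ at the point $\theta$. It differs from $P_0$ on the cube according to one of three designs, and agrees with $P_0$ elsewhere.

- **Design I** ($\rho\le1/2$). Take $\gamma=0$, $h=1/2$ and $N'=1$. Let $N$ be the largest integer with $N^{2\kappa-1}\log N\le n$. The cube is unchanged.

In the other two designs we put

$$h=\gamma^{-\rho}n^{-1/2},\qquad N=\lceil(\gamma h)^{-1/\kappa}\rceil,\qquad N'=\lceil\exp(\gamma^{-2\rho})\rceil .$$

- **Design II** ($\rho>1/2$). Take $\gamma=(4/n)^{1/(2\rho)}$, so that $h=1/2$. On the cube, the feature is uniform on $\{z:z_{\theta v}=0\}$.
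- **Design III** ($1/2<\rho<1$). Take any $\gamma$ with $(4/n)^{\kappa/(2\rho)}\le\gamma^\kappa\le r_n$. This is equivalent to $\gamma^{\kappa-1}\le h\le1/2$. On the cube, $p_1-p_2$ equals $\gamma^{\kappa-1}$ where $z_{\theta v}=1$, and $2h-\gamma^{\kappa-1}$ where $z_{\theta v}=0$.

In Designs II and III we have $\gamma^\kappa\le2\gamma h\le\gamma$, and hence $\gamma^{-1/\kappa}\le N\le1+2/\gamma$. Thus in all designs, for large $n$, we have $N\ge64$, $\Delta\le1/2$ and $\log N\ge c\log n$.

*Condition B2.* Let $S$ be any probability measure and $0<u\le1$. Suppose first that $\gamma\le u$. At most $u^{-2}$ points $\theta$ have $S(\{\theta\})>u^2$. Choose one $t_{\theta v}$ for each of them, and one more for all the remaining $\theta$ together. These functions form a $2u$-net of $\mathcal T$ in $L_2(S)$.

If $\gamma>u$, then $\log|\mathcal T|=\log(NN')\le C_\rho\gamma^{-2\rho}\le C_\rho u^{-2\rho}$. Since $\mathcal F_o$ has diameter at most $2$, Condition B2 holds with a constant $A(\rho)$.

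*Condition A.* Under $P_{\theta v}$, let $t^*$ be the indicator of $\{x_2,\theta\}$. By (21),

$$\|f_{\theta'v'}-f^*\|_1=2mb\int|t_{\theta'v'}-t^*|\,dQ,\qquad\mathcal E(f_{\theta'v'})=mb\int|p_1-p_2|\,|t_{\theta'v'}-t^*|\,dQ,$$

where $1<mb\le2$. There are four kinds of members $f$ of $\mathcal F$.

- If $f$ is not one of the $f_{\theta'v'}$, it equals a wrong vertex at $x_1$ or $x_2$. Then $\mathcal E(f)\ge1/4$ and $\|f-f^*\|_1\le4$.
- If $f=f_{\theta v}$, then $f=f^*$ almost surely in Designs I and II. In Design III, $\|f-f^*\|_1\le\gamma/2$ and $\gamma^\kappa/8\le\mathcal E(f)\le\gamma^\kappa/4$.
- In Design I, any other $f_{\theta'v'}$ has $\|f-f^*\|_1\le2/N$ and $\mathcal E(f)\ge\Delta/(2N)\ge N^{-\kappa}/8$. Here we used that $N^{2\kappa-1}\log N\ge n/4$ for large $n$.
- In Designs II and III, any other $f_{\theta'v'}$ has
$$\mathcal E(f)\ge\gamma h/8,\qquad\|f-f^*\|_1\le\gamma/2+2/N\le3(\gamma h)^{1/\kappa}, \tag{17}$$
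because on the cube $z_{\theta'v'}$ is a fair bit independent of $z_{\theta v}$.

In every case Condition A holds with $\sigma=24$.

*The point $\theta$ cannot be found.* We use the second moment method for mixtures. Write $dP_{\theta v}/dP_0=1+\phi_\theta+\phi'_{\theta v}$, where $\phi_\theta$ is supported on $\{X=\theta\}$ and $\phi'_{\theta v}$ on the cube. Both have mean zero under $P_0$. On the cube, $\phi'_{\theta v}$ is $1-2z_{\theta v}$ times a function of $y$. So the $\phi'_{\theta v}$ are orthogonal to each other and to $\phi_\theta$. Direct computation gives

$$\chi:=P_0\phi_\theta^2=\frac{\Delta^2}{N(1-\Delta^2)}\le\frac{\log N}{2n}.$$

The number $\chi':=P_0(\phi'_{\theta v})^2$ equals $0$, $1/4$ and $(h-\gamma^{\kappa-1})^2/(4(1-h^2))$ in the three designs. In the last two it is at most $h^2=\gamma^{-2\rho}/n$. So in each design $n\chi'\le\log N'$.

Let $Z_\theta$ be the density of $\frac1{N'}\sum_vP_{\theta v}^n$ with respect to $P_0^n$. Then

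$$\mathbb E_0Z_\theta^2\le(1+\chi)^n+\frac{(1+\chi+\chi')^n}{N'}\le2\sqrt N .$$

For any estimator $\hat\theta$, the probability of $\hat\theta=\theta$, averaged over $(\theta,v)$, is therefore

$$\frac1N\,\mathbb E_0Z_{\hat\theta}\le\frac1N\Big(\sum_\theta\mathbb E_0Z_\theta^2\Big)^{1/2}\le\sqrt2\,N^{-1/4}\le\frac12. \tag{18}$$

*Reduction.* Given $f=\check f_n$, let $q=(f_2+b)_+/\sum_j(f_j+b)_+$, and let $\hat\theta$ maximize $q$ over $\{1,\ldots,N\}$. The denominator of $q$ is at least $1$, and $\tau=\Delta$ on this block. By (21),

$$\mathcal E(\check f_n)\ge\frac{\Delta}{4N}\Big(1-q(\theta)+\sum_{i\ne\theta}q(i)\Big)\ge\frac{\Delta}{4N}\,1\{\hat\theta\ne\theta\}.$$

With (18) this gives

$$\max_{\theta,v}\mathbb E\,\mathcal E(\check f_n)\ge\frac1{16}\sqrt{\frac{\log N}{Nn}}. \tag{19}$$

If $\check f_n$ takes values in $\mathcal F$, then $\hat\theta\ne\theta$ implies $\check f_n\ne f_{\theta v}$. In Designs II and III, every other member of $\mathcal F$ has excess risk at least $\gamma h/8$, by (17) and the first case above. So for such estimators

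$$\max_{\theta,v}\mathbb E\,\mathcal E(\check f_n)\ge\gamma h/16. \tag{20}$$

*Choice of design.* In Designs I and II the approximation error is zero. Design I and (19) give both claims for $\rho\le1/2$.

In Design II, $\gamma h$ has order $n^{-1/(2\rho)}$. Then (19) gives $c\psi_n$ when $\rho>\rho_\kappa$ or $\rho=1$, and (20) gives $cr_n$ when $\rho\ge1$ or $\kappa=1$.

In the remaining cases $1/2<\rho<1$ and $\kappa>1$. We use Design III, where the approximation error is at most $\gamma^\kappa$ and $\gamma h=\gamma^{1-\rho}n^{-1/2}$. Let $\beta\in(0,1)$ be a constant.

For estimators with values in $\mathcal F$, take $\gamma^\kappa=\beta r_n$. This is admissible for large $n$ because $\kappa>1$. By (20), the maximum in the theorem is at least

$$\big(\beta^{(1-\rho)/\kappa}/16-K\beta\big)r_n .$$

For general estimators and $\rho\le\rho_\kappa$, take $\gamma^\kappa=\beta\psi_n$. The first exponent in (14) exceeds that of $r_n$ because $\rho>1/2$. It is at most $\kappa/(2\rho)$ because $\rho\le\rho_\kappa$, and $\psi_n$ carries a positive power of $\log n$. So this $\gamma$ is admissible for large $n$. We have $(\gamma h)^{1/\kappa}\log n/n=\beta^{(1-\rho)/\kappa^2}\psi_n^2$. By (19), the maximum in the theorem is at least

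$$\big(c\,\beta^{(1-\rho)/(2\kappa^2)}-K\beta\big)\psi_n,$$

with $c$ independent of $\beta$. Both brackets are positive for small $\beta$. ■

## Appendix A.

**Proof of Lemma 1.** Fix $x$, and let $k$ be the coordinate with $f_k^*(x)=1$. Since $\sum_j(f_j+b)_+\ge mb$, the conditional excess risk satisfies

$$\sum_j(1-p_j)(f_j+b)_+-(1-p_k)mb\ \ge\ \sum_{j\ne k}(p_k-p_j)(f_j+b)_+, \tag{21}$$

with equality if $f(x)\in\mathcal S$. For $y\in\mathcal S$ we also have

$$|y-f^*(x)|=2\sum_{j\ne k}(y_j+b)\le4. \tag{22}$$

The denominator in the definition of $T$ is at least $mb-\delta/4\ge mb/(1+\delta/2)$. So wherever $|f-g|_\infty\le3\eta$,

$$(Tg)_j+b\le(1+\delta/2)(f_j+b)_+\quad\text{for all }j .$$

Insert this in (21) and (22), noting that $(f_j+b)_+\le|f_j-f_j^*|$ for $j\ne k$. On the remaining set, of measure $q$, the conditional excess risk of $Tg$ is at most $2$ and $|Tg-f^*|\le4$. Integrating gives both inequalities. ■

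**Proof of Lemma 4.** Let $s=\|g-f^*\|_1>0$. By (21) and (22), for every $z>0$,

$$\mathcal E(g)\ge\frac12\int\tau\,|g-f^*|\,dQ\ge\frac z2\big(s-4Q(\tau<z)\big).$$

Take $z=(s/8)^{\kappa-1}/C_\tau$, for which $Q(\tau<z)\le s/8$. ■

**Proof of Lemma 7.** The map $\Phi(x)=(h(x))_{h\in\mathcal F_o}$ takes values in the separable metrizable space $\mathbb R^{\mathcal F_o}$. So almost surely every $\Phi(X_i)$ lies in the support of the law of $\Phi(X)$. Fix such a realization $x_1,\ldots,x_n$.

Let $h_1,\ldots,h_N$ have mutual distances larger than $\varepsilon$ in $L_2(\sum_i\mu_i\delta_{x_i})$. The inequalities are strict, so we may take $\mu$ rational. The measure is then the empirical measure of some $k$-tuple of the $x_i$, with repetitions.

The separation of $h_1,\ldots,h_N$ is an open condition on $k$-tuples of values of $\Phi$, and it holds at a point in the support of the product law. Hence it holds in $L_2(Q_k)$ with positive probability. On that event, a ball of radius $\varepsilon/2$ contains at most one of the $h_j$. Condition B2 gives $\log N\le A(\varepsilon/2)^{-2\rho}$. ■

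**Proof of Lemma 10.** Put $B=M+1$ and $\epsilon=\eta/6$. We first show that a regular $V\subset[-B,B]^n$ splits into at most $n^C$ parts of sup-norm diameter at most $\eta$.

By (F1) and (F2) there is a $k$, independent of $n$, with the following property. For every $v\in V$ and every probability vector $\mu$, some indices $i_1,\ldots,i_k$ satisfy

$$\sum_i\mu_i|w_i-v_i|\le\frac1k\sum_{r=1}^k|w_{i_r}-v_{i_r}|+\epsilon\quad\text{for all }w\in V .$$

Divide $[-B,B]$ into $\lceil2B/\epsilon\rceil$ equal intervals. For each choice of $k$ indices and $k$ intervals, select one member of $V$ whose entries at these indices lie in these intervals, if there is one. The selected set $\mathcal W$ has at most $(Cn)^k$ elements.

For all $v$ and $\mu$, some $w\in\mathcal W$ has $\sum_i\mu_i|w_i-v_i|\le2\epsilon$. By the minimax theorem, each $v$ has a distribution $\pi$ on $\mathcal W$ with $\int|w_i-v_i|\,d\pi(w)\le2\epsilon$ for all $i$.

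Next we bound the packing numbers of the coordinate functions $w\mapsto w_i$ in $L_2(\pi')$, for any distribution $\pi'$ on $\mathcal W$. Let $I$ be a set of indices with mutual distances larger than $5u$, and let $\mu$ be uniform on $I$. Take a $u$-net $V_0$ of $V$ in $L_2(\mu)$ with $|V_0|\le\exp(4^\rho Au^{-2\rho})$. Let $w'\in V_0$ be nearest to $w$.

By Fubini's theorem and Markov's inequality, at least half of the $i\in I$ satisfy $\int|w_i-w_i'|^2d\pi'\le4u^2$. For any two such indices, some member of $V_0$ has entries that differ by more than $u$. Hence $|I|\le2(1+2B/u)^{|V_0|}$, a bound free of $n$ and $\pi'$.

By (F1) and (F2) again, there is a $k'$, independent of $n$, such that some average of $k'$ members of $\mathcal W$ is within $\epsilon$ of $\int w\,d\pi$ in every coordinate. So each $v$ is within $3\epsilon$ of one of $|\mathcal W|^{k'}$ averages. This gives the partition. Applying it to each of the $m$ components, by Lemma 7, shows that $|\mathcal N|\le n^C$.

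For the second claim, let $nq\ge8$. Let $E$ be the event that some $f\in\mathcal F$ has $|f-f^o|_\infty\le\eta$ at $X_1,\ldots,X_n$ although $Q(|f-f^o|_\infty>3\eta)>q$. Draw $n$ further independent features. On $E$, Chebyshev's inequality shows that, with conditional probability at least $1/2$, this $f$ has $|f-f^o|_\infty>3\eta$ at $nq/2$ or more of the new points.

Take an $\eta$-net of $\mathcal F$ on all $2n$ points, of size at most $(2n)^C$, chosen without regard to their order. For the net element $g$ close to $f$, there are at least $nq/2$ points with $|g-f^o|_\infty>2\eta$, and all of them are new. Now swap the $i$-th old and new points at random, independently over $i$. For a fixed $g$ the configuration just described has probability at most $2^{-nq/2}$. Therefore

$$\mathbb P(E)\le2(2n)^C2^{-nq/2},$$

which is at most $1/n$ for $q=C'L/n$ with $C'$ large. Off $E$, the member of $\mathcal N$ that approximates $f^o$ has the required property. ■

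**Standard inequalities** (see Boucheron, Lugosi, and Massart, 2013, Chapters 2, 6 and 11–13). *Here $C$ is an absolute constant and classes of functions are countable.*

**(F1)** *For independent $Z_i$, $\ \mathbb E\sup_h|\sum_i(h(Z_i)-\mathbb Eh(Z_i))|\le2\,\mathbb E\sup_h|\sum_i\xi_ih(Z_i)|$.*

**(F2)** *If $V\subset[-\gamma,\gamma]^k$, $\mu$ is uniform and $0\le u\le\gamma$, then*
$$\mathrm{Rad}(V)\le Cku+C\sqrt k\int_u^\gamma\sqrt{1+H(x,V,L_2(\mu))}\,dx .$$

**(F3)** *If all vectors in $V_1,\ldots,V_N$ have Euclidean norm at most $r$, then concentration of convex Lipschitz functions of the signs gives*
$$\mathrm{Rad}\Big(\bigcup_jV_j\Big)\le\max_j\mathrm{Rad}(V_j)+Cr\sqrt{\log N}.$$

**(F4)** *If $|h-Ph|\le B$ and $\mathrm{Var}(h)\le v$, then with probability at least $1-2e^{-x}$,*
$$|(P_n-P)h|\le\sqrt{2vx/n}+Bx/(3n).$$

**(F5)** *If every $h$ in a class satisfies the assumptions of (F4), and $Z=\sup_h|(P_n-P)h|$, then with probability at least $1-e^{-x}$,*
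$$Z\le2\,\mathbb EZ+C\big(\sqrt{vx/n}+Bx/n\big).$$
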